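# Dense or Sparse: Exact Spanners for Path Distances on Worst-Case Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a random sample, power-weighted shortest path distances (PWSPDs) can be computed exactly in a sparse graph. We determine the dimensions $D$ and powers $p$ for which this is true of *every* data set. The main case is $\mathbb R^3$, where there is an abrupt transition at $p=4$. For $p<4$ some sets of $n$ points require $\lfloor n^2/4\rfloor$ edges, while for $p\ge4$ every set requires at most $n^{1+O(1/\log\log n)}$. The upper bound also applies to the relative neighborhood graph and to the number of bichromatic closest pairs in $\mathbb R^3$, improving the $O(n^{4/3})$ bounds of Agarwal–Matoušek and Edelsbrunner–Sharir to the optimal exponent. The proof combines a forbidden geometric configuration with an entropy argument that finds trees in ordered graphs.

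## 1 Introduction

Many data-driven metrics are shortest path distances in a complete weighted graph. They are practical only when most edges can be discarded without changing the metric. Guarantees of this kind usually assume independent samples from a well-behaved density. It is useful to know when sparsity comes from this assumption and when it comes from the geometry of the ambient space alone.

### 1.1 Exact Spanners for Path Distances

Let $\mathcal X\subset\mathbb R^D$ have $n$ points and let $1\le p<\infty$. Write $\mathcal G^p_{\mathcal X}$ for the complete graph on $\mathcal X$ with weights $\|x-y\|^p$. The PWSPD $\ell_p$ is the $p$-th root of the shortest path distance in this graph.

**Definition 1.1.** A subgraph of $\mathcal G^p_{\mathcal X}$ is a *1-spanner* if it has the same shortest path distances. An edge is *critical* if it is a shortest path between its endpoints, ties allowed. We let $S_{D,p}(n)$ be the least $m$ such that every $n$-point set in $\mathbb R^D$ has a 1-spanner with at most $m$ edges.

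The critical edges always form a 1-spanner. Little, McKenzie and Murphy [15], refining [6, 10], show that for $p>1$ and a random sample from a manifold, the graph of $O(\log n)$ nearest neighbors is a 1-spanner with high probability. Their argument rests on the *$p$-elongated set*
$$\{z:\|x-z\|^p+\|z-y\|^p\le\|x-y\|^p\},$$
whose interior contains no data when $xy$ is critical. This set is a ball at $p=2$ and grows with $p$. We ask whether it eventually becomes large enough to force sparsity with no randomness at all.

**Definition 1.2.** $\mathcal E(\mathcal X)$ is the graph on $\mathcal X$ whose edges are the pairs $xy$ with
$$\|x-y\|^4\le\|x-z\|^4+\|z-y\|^4\quad\text{for all }z\in\mathcal X.\tag{1}$$

Since $(\alpha^p+\beta^p)^{1/p}$ decreases in $p$, the graph $\mathcal E(\mathcal X)$ contains all critical edges for all $p\ge4$.

### 1.2 Summary of Contributions

First, we prove that $\mathcal E(\mathcal X)$ has at most $n^{1+O(1/\log\log n)}$ edges for every $\mathcal X\subset\mathbb R^3$ (Theorem 4.5). This is the main result.

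Second, we show that neither the power 4 nor the dimension 3 can be relaxed (Proposition 2.1). Together with the classical planar bound, this determines the growth exponent of $S_{D,p}(n)$ in every case:

| | $1\le p<2$ | $2\le p<4$ | $4\le p<\infty$ |
|---|---|---|---|
| $D=2$ | $\Theta(n^2)$ | $\Theta(n)$, known | $\Theta(n)$, known |
| $D=3$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $n^{1+o(1)}$ |
| $D\ge4$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |

Third, we deduce near-linear bounds for relative neighborhood graphs and bichromatic closest pairs in $\mathbb R^3$, and a near-quadratic worst-case running time for all-pairs PWSPD there when $p\ge4$ (Section 4.3).

### 1.3 Notation

| Notation | Definition |
|---|---|
| $\Vert v\Vert$, $\langle v,w\rangle$, $\angle(v,w)$ | Euclidean norm, inner product, angle between nonzero vectors |
| $[k]$ | $\{1,\dots,k\}$ |
| $[x,y]$ | $\{z\in\mathcal X:x\le z\le y\}$, for a given linear order on $\mathcal X$ |
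| $a_{<i}$ | the first $i-1$ letters of a word $a$ |
| $I(\cdot\,;\cdot\mid\cdot)$ | conditional mutual information, with natural logarithms |

## 2 Dense Spanners for PWSPD

For $D=2$ and $p\ge2$, the Gabriel graph is a planar 1-spanner, so $S_{2,p}(n)\le3n$; see [6] and its references. Chazelle et al. [5] showed that Gabriel graphs in $\mathbb R^3$ can have quadratic size, using two linked circles. We use the same configuration and record the range of $p$ in which its edges are indispensable. In $\mathbb R^4$ we use the classical orthogonal circles of Lenz.

**Proposition 2.1.** *We have $S_{D,p}(n)\ge\lfloor n^2/4\rfloor$ if $D=2$ and $p<2$, if $D=3$ and $p<4$, or if $D\ge4$.*

*Proof.* Suppose $\mathcal X=A\sqcup B$ has minimum distance at least $\sigma$, and the weights of the edges between $A$ and $B$ differ from one another by less than $\sigma^p$. Any indirect path from $a\in A$ to $b\in B$ uses one such edge and at least one further edge, so it is longer than $ab$. Every 1-spanner therefore contains all $|A||B|$ of these edges.

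Take $|A|=\lfloor n/2\rfloor$ and $|B|=\lceil n/2\rceil$, with points $a(s),b(t)$ whose parameters lie in $\{\delta,2\delta,\dots,n\delta\}$. In each case below, $\sigma=\delta/2$ is admissible for small $\delta$.

- For $D=2$, let $a(s)=(s,0)$ and $b(t)=(t,1)$. The weights are $1+O(n^2\delta^2)$.
- For $D=3$, let $a(s)=(\sin s,0,1-\cos s)$ and $b(t)=(0,\sin t,\cos t)$. Then $\|a(s)-b(t)\|^2=1+2(1-\cos s)(1-\cos t)$, so the weights are $1+O(n^4\delta^4)$.
- For $D\ge4$, let $a(s)=(\cos s,\sin s,0,0)$ and $b(t)=(0,0,\cos t,\sin t)$. The weights are all equal.

In the stated ranges of $p$, the variation is $o(\delta^p)$ as $\delta\to0$. ∎

## 3 Local Analysis: A Forbidden Configuration

In this section we show that a certain forest with eleven edges cannot occur in $\mathcal E(\mathcal X)$ when $\mathcal X\subset\mathbb R^3$. The idea is as follows. Suppose $a$ has neighbors on both sides of $b$, and $b$ has neighbors on both sides of $a$. Then $b$ is very close to the plane through $a$ and those two neighbors of $a$. Three such points $b$ therefore lie almost on a great circle centered at $a$, and this prevents them from having a common neighbor much farther from $a$.

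**Definition 3.1.** A *$\theta$-configuration* consists of *lower* points $a,a',a_j^\pm$ and *upper* points $c^\pm,b_j$ of $\mathcal X$, for $j=1,2,3$, such that $ac^\pm$, $a_j^\pm b_j$ and $a'b_j$ are edges of $\mathcal E(\mathcal X)$, and the following hold for some unit vectors $e,\xi,\eta$.

1. $\|y-x-e\|\le\theta$ for every lower $x$ and upper $y$.
2. The vectors $\pm(a_j^\pm-a)$ make an angle at most $\theta$ with $\xi$. The vectors $\pm(c^\pm-b_j)$, $b_2-b_1$ and $b_3-b_2$ make an angle at most $\theta$ with $\eta$. In particular, all are nonzero.
3. Put $u=\max\|a_j^\pm-a\|$, $U=\|a'-a_2^+\|$, $V=\max\|c^\pm-b_j\|$ and $v_j=\|b_j-b_2\|$. Then for $j=1,3$,
$$uV^2\le\theta Uv_j^2\qquad\text{and}\qquad\min(U/v_j,\,v_j/U)\le\theta .$$

**Theorem 3.2.** *There is an absolute constant $\theta_0\in(0,1)$ such that no finite set in $\mathbb R^3$ contains a $\theta_0$-configuration.*

*Proof.* Consider a $\theta$-configuration with $\theta$ small. All implied constants are absolute. By condition 1, points on the same side are within $2\theta$ of each other.

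Let $xy$ be one of the edges, in either orientation, and let $x'$ be on the same side as $x$. Since $\|x-y\|^2+\|x'-y\|^2\ge1$, condition (1) gives
$$\|x-y\|^2\le\|x'-y\|^2+\|x-x'\|^4.\tag{2}$$
Expanding the squares and using $\|x-x'\|^2\le\frac12$ yields
$$\langle x'-x,\,y-x\rangle\le\|x-x'\|^2,\tag{3}$$
$$\langle x-x',\,y-x'\rangle\ge\tfrac14\|x-x'\|^2.\tag{4}$$
If $x'y'$ is a second edge, add (2) to the corresponding inequality for $x'y'$, and then do the same with the sides exchanged. This gives
$$\langle x-x',\,y-y'\rangle\ge-\min(\|x-x'\|,\|y-y'\|)^4.\tag{5}$$

*Step 1: each $b_j$ is close to the plane through $a,c^+,c^-$.* Fix $j$ and write $b=b_j$. Let $\tilde a\in\{a_j^+,a_j^-\}$, let $\hat x$ be the unit vector along $\tilde a-a$, and let $c\in\{c^+,c^-\}$. From (4), (3), (3) and (5) respectively,
$$\langle\hat x,b-a\rangle\ge0,\qquad\langle\hat x,c-a\rangle\le u,\tag{6}$$
$$\langle c-b,\,b-\tilde a\rangle\ge-\|c-b\|^2,\qquad\langle\hat x,c-b\rangle\le u\|c-b\|^2.\tag{7}$$
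The last inequality uses $\min(\alpha,\beta)^4\le\alpha^2\beta^2$.

Take both choices of sign in the first inequality of (6) and in the two inequalities of (7). This shows that $\langle\xi,e\rangle$, $\langle\eta,e\rangle$ and $\langle\xi,\eta\rangle$ are all $O(\theta)$. Hence the plane through $a,c^+,c^-$ has a unit normal $\nu=\xi+O(\theta)$, which does not depend on $j$. Put $h=\langle\nu,b-a\rangle$.

By convexity, (6) and (7) hold for every $c$ on the segment from $c^-$ to $c^+$, once $\|c-b\|^2$ is replaced by $V^2$. The determinant $\det(\nu,c-b,c-a)$ has opposite signs at the two ends of the segment. So for some $c$ on it,
$$c-b=-h\nu-\lambda(c-a),\qquad\lambda=O(\theta).$$
Choose $\tilde a$ so that $-h\langle\hat x,\nu\rangle\ge|h|/2$, and let $g=\langle\hat x,c-a\rangle$. Since $b-a=(1+\lambda)(c-a)+h\nu$, (6) gives $0\le g\le u$.

The first inequality of (7) gives $\lambda\langle c-a,b-\tilde a\rangle\le V^2+|h|$, so $\lambda\le2(V^2+|h|)$. The second now gives
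$$uV^2\ge\tfrac12|h|-\lambda g\ge\tfrac12|h|-2u(V^2+|h|).$$
As $u\le\frac18$, we conclude that
$$|\langle\nu,b_j-a\rangle|\le12uV^2\qquad(j=1,2,3).\tag{8}$$

*Step 2: the point $a'$ cannot exist.* Let $m=b_2-a_2^+=e+O(\theta)$ and $w=a'-a_2^+$, so that $\|w\|=U$. The vectors $b_1-b_2$ and $b_3-b_2$ lie on opposite sides of the span of $\nu$ and $m$. Hence there are $\beta_1,\beta_3\ge0$ with sum 1, and reals $\mu,\alpha$, such that
$$z:=\beta_1(b_1-b_2)+\beta_3(b_3-b_2)=\mu\nu-\alpha m.$$
Let $\omega=\beta_1v_1^2+\beta_3v_3^2>0$. Condition 3 gives $uV^2\le\theta U\omega$. It also gives $u\le4\theta U$, because $v_j\le2V$. By (8), $\langle z,\nu\rangle=O(uV^2)$ and $\langle m,\nu\rangle=O(u)$. Therefore
$$\mu=O\big(\theta U(\omega+|\alpha|)\big).$$

Apply (4) to the edges $b_ja'$ and the point $b_2$. This gives $\langle b_j-b_2,a'-b_2\rangle\ge v_j^2/4$, and so
$$\omega/4\le\langle z,a'-b_2\rangle=\alpha+O\big(\theta(\omega+|\alpha|)\big).$$
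Thus $\alpha\ge\omega/5$ and $\mu=O(\theta U\alpha)$.

Next apply (4) to the edge $a'b_2$ and the point $a_2^+$. This gives $\langle w,m\rangle\ge U^2/4$, and hence
$$\langle w,z\rangle\le-\alpha U^2/4+O(\theta\alpha U^2)\le-\omega U^2/25.$$

On the other hand, (5) for the edges $a'b_j$ and $a_2^+b_2$, together with condition 3, gives
$$\langle w,b_j-b_2\rangle\ge-\min(U,v_j)^4\ge-\theta^2U^2v_j^2.$$
So $\langle w,z\rangle\ge-\theta^2\omega U^2$, a contradiction for small $\theta$. ∎

The power 4 enters through the comparison of $\min(\alpha,\beta)^4$ with $\alpha^2\beta^2$. A product of two squares is also the leading term of $(1-\cos s)(1-\cos t)$ in Proposition 2.1, which is why the two results meet at the same $p$.

## 4 Global Analysis: Ordered Trees and Sparse Spanners

It remains to find a $\theta_0$-configuration whenever $\mathcal E(\mathcal X)$ has many edges. We cannot pigeonhole on lengths, since the data may occupy as many as $n$ different scales. We instead encode the required geometry in linear orders on the points.

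### 4.1 Trees in Ordered Graphs

The use of forbidden ordered patterns to count distances goes back to Füredi [9]. Pach and Tardos [16] conjectured that forbidding an ordered bipartite forest leaves only $N\log^{O(1)}N$ edges. Pettie and Tardos [17] refuted this, while Korándi, Tardos, Tomon and Weidert [14] proved the weaker bound $N^{1+o(1)}$ for a large class of forests.

We need the weaker bound for all forests. We recall, but have not verified, that Gishboliner and Li announced such a bound in 2026. We therefore claim no priority for Theorem 4.1, and we include a full proof. Selecting a scale by the chain rule is a standard device from entropy proofs of regularity lemmas [18].

Let $T$ be a finite tree, viewed as a bipartite graph, whose vertices carry labels in $[k]$. Let $H$ be a bipartite graph with linearly ordered sides $A,B$. A side-preserving graph homomorphism $\phi:T\to H$ is *monotone* if $\phi(v)<\phi(v')$ whenever $v,v'$ are on the same side and $v$ has the smaller label.

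**Theorem 4.1.** *For each such $T$ there is a constant $C_T$ with the following property. If $N$ is sufficiently large, $|A|,|B|\le N$, and $H$ has at least $N^{1+C_T/\log\log N}$ edges, then there is a monotone homomorphism $T\to H$.*

*Proof.* Set $R=|T|+1$, $C_T=24R\log(2k)$, and
$$\delta=\frac{C_T}{3\log\log N},\qquad K=\lceil(2k)^{1/\delta}\rceil,\qquad L=\lceil\log_KN\rceil,\qquad\tau=\frac{\delta^2}{8K}.$$
Then $K$ and $1/\tau$ are $(\log N)^{1/(8R)+o(1)}$, and $L=(\log N)^{1-o(1)}$.

Identify $A$ and $B$ with sets of words in $[K]^L$, ordered lexicographically. Let $(a,b)$ be a uniformly random edge. For $i,j\in[L]$ define
$$X_j=\{x\in[K]:\mathbb P[b_j=x\mid a,b_{<j}]\ge\tau\},\qquad Y_i=\{y\in[K]:\mathbb P[a_i=y\mid b,a_{<i}]\ge\tau\}.$$
Thus $X_j$ is a function of $(a,b_{<j})$, and $Y_i$ is a function of $(b,a_{<i})$. Call the edge *$(i,j)$-rich* if $|X_j|\ge k$ and $|Y_i|\ge k$.

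*Step 1: rich edges are common.* Call a position $j$ *free* in $b$ if $|X_j|\ge k$ or $b_j\notin X_j$. Define free positions of $a$ symmetrically. Given $a$, a neighbor $b$ is determined by its set of free positions, its letters at those positions, and the rank of $b_j$ in $X_j$ at the other positions. So the number of neighbors with at most $\delta L$ free positions is at most
$$2^LK^{\delta L}k^L\le K^{2\delta L}\le(KN)^{2\delta}=o(N^{3\delta}).$$
Since $H$ has at least $N^{1+3\delta}$ edges, with probability $1-o(1)$ both $a$ and $b$ have more than $\delta L$ free positions.

Choose $i,j\in[L]$ uniformly and independently. Both are free with probability at least $\delta^2/2$. Each of the events $b_j\notin X_j$ and $a_i\notin Y_i$ has probability at most $K\tau=\delta^2/8$. So the edge is $(i,j)$-rich with probability at least $\delta^2/4$. Consequently, at least a $\delta^2/8$ fraction of the pairs $(i,j)$ satisfy
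$$\mathbb P[(a,b)\text{ is }(i,j)\text{-rich}]\ge\delta^2/8.\tag{9}$$

*Step 2: choosing the two scales.* The variable $Y_i$ takes at most $2^K$ values and does not depend on $j$. For each $i$, the chain rule gives
$$\sum_{j=1}^LI(Y_i;b_j\mid a,b_{<j})=I(Y_i;b\mid a)\le K.$$
Symmetrically, $\sum_iI(X_j;a_i\mid b,a_{<i})\le K$ for each $j$. By Markov's inequality, all but a $\delta^2/16$ fraction of the pairs satisfy
$$I(Y_i;b_j\mid a,b_{<j})+I(X_j;a_i\mid b,a_{<i})\le\gamma:=\frac{32K}{\delta^2L}.\tag{10}$$
Fix $(i,j)$ satisfying both (9) and (10).

*Step 3: pruning.* The *signature* of an edge is $(a_{<i},b_{<j},X_j,Y_i)$. Let $E_0$ be the set of all edges. Let $E_{r+1}$ consist of those $(a,b)\in E_r$ such that:

- for each $x\in X_j$, some $(a,b')\in E_r$ has the same signature and $b'_j=x$;
- for each $y\in Y_i$, some $(a',b)\in E_r$ has the same signature and $a'_i=y$.

Put $\pi_r=\mathbb P[(a,b)\notin E_r]$ and $Z=(a,b_{<j})$. Let $\mu$ be the law of $(Z,Y_i,b_j)$. Let $\mu'$ be the law obtained by making $Y_i$ and $b_j$ independent given $Z$, with the same conditional marginals. By (10) and Pinsker's inequality, $\mu$ and $\mu'$ differ by at most $\sqrt\gamma$ in total variation.

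Let $W$ be the set of triples that are not the value of $(Z,Y_i,b_j)$ at any edge of $E_r$. Then $\mu(W)\le\pi_r$. The pair $(Z,Y_i)$ determines both $a$ and the signature. So if the first requirement fails, then $(Z,Y_i,x)\in W$ for some $x\in X_j$. Each $x\in X_j$ has probability at least $\tau$ given $Z$, so this failure has probability at most $\mu'(W)/\tau$.

The second requirement is symmetric, and we obtain $\pi_{r+1}\le\pi_r+2(\pi_r+\sqrt\gamma)/\tau$. Since $\pi_0=0$, for large $N$ we have
$$\pi_R\le(3/\tau)^R\sqrt\gamma\le(\log N)^{-1/4}<\delta^2/8.$$
By (9), $E_R$ contains a rich edge.

*Step 4: embedding.* Fix the signature of this edge, and choose $x_1<\dots<x_k$ in $X_j$ and $y_1<\dots<y_k$ in $Y_i$. We map each vertex with label $l$ to a word with the fixed prefix and with $a_i=y_l$ or $b_j=x_l$, according to its side.

One application of the requirements in Step 3 gives an image for the root, lying on an edge of $E_{R-1}$ with the fixed signature. If the image of a vertex lies on such an edge of $E_{r+1}$, the requirements give images for its children, joined to it by such edges of $E_r$. Since $R>|T|$, this defines a homomorphism on all of $T$. It is monotone because the order is lexicographic. ∎

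### 4.2 Sparse Spanners in Three Dimensions

We use three elementary lemmas, proved in Appendix A. The first relies on shifted quadtree orders, a standard tool in proximity problems [4]. Given $\theta\in(0,\frac12)$, a linear order $<$ on $\mathcal X$ and a unit vector $\xi$, write $x\prec y$ if
$$x<y,\qquad\angle(y-x,\xi)\le\theta,\qquad\operatorname{diam}[x,y]\le12\langle y-x,\xi\rangle.\tag{11}$$

**Lemma 4.2.** *The relation $\prec$ is transitive. There is $q=q(\theta)$ such that every finite $\mathcal X\subset\mathbb R^3$ carries $q$ relations of this form with the following property: for every $t$, any $t^q$ points include a chain of $t$ points in one of the relations.*

**Lemma 4.3.** *For each $M\ge2$ there is $k$ such that any $k$ distinct reals, after possibly changing all their signs, include $s_0<\dots<s_{99}$ with $s_{l+1}-s_0\ge M(s_l-s_0)$ for all $l<99$.*

**Lemma 4.4.** *If edges $xy$ and $xz$ of $\mathcal E(\mathcal X)$ meet at an angle $\varphi\le\frac12$, then $\|y-z\|\le2\varphi\|x-y\|$.*

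**Theorem 4.5.** *There is an absolute constant $C$ such that, for every set $\mathcal X$ of $n\ge3$ points in $\mathbb R^3$, the graph $\mathcal E(\mathcal X)$ has at most $n^{1+C/\log\log n}$ edges. In particular, $S_{3,p}(n)\le n^{1+C/\log\log n}$ for all $p\ge4$.*

*Proof.* Let $\theta=\theta_0/100$ and $M=288/\theta$, and take $q$ and $k$ from Lemmas 4.2 and 4.3. Let $T$ be the rooted tree of depth 6 in which every vertex of depth less than 6 has $k$ children, one with each label. The root has label 1. None of these choices depends on $\mathcal X$.

Let $\varepsilon=5qC_T/\log\log n$. Suppose that $n$ is large and $\mathcal E(\mathcal X)$ has at least $n^{1+\varepsilon}$ edges. We will find a $\theta_0$-configuration. Bounded $n$ is handled by increasing $C$.

*Step 1: making neighborhoods into chains.* Cover the sphere by boundedly many caps of radius $\theta$. This gives a unit vector $e$ and a set $E$ of $\Omega(n^{1+\varepsilon})$ oriented edges $(a,b)$ with $\angle(b-a,e)\le\theta$.

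Let $t=\lfloor n^{\varepsilon/(2q)}\rfloor$. By Lemma 4.2, the out-neighbors of each point can be split into chains of size $t$, with fewer than $t^q$ left over. Do the same for in-neighbors. At most $2n^{1+\varepsilon/2}$ edges are left over in one of the two splittings. Every other edge belongs to two chains and so determines a pair of relations. Keep the edges with the most frequent pair.

Define a bipartite graph $H$ as follows. Side $A$ has one copy of a point for each chain of its out-neighbors, and side $B$ has one copy for each chain of its in-neighbors. Each kept edge joins the two copies it belongs to. The sides have at most $N=\lfloor|E|/t\rfloor$ vertices, where $n\le N\le n^2$. The number of edges is $\Omega(tN)$, which exceeds $N^{1+\varepsilon/(5q)}$ for large $n$.

The neighbors of any vertex of $B$ are copies of distinct points, which form a chain in one fixed relation (11), with direction $\xi$. Order $A$ by the linear order of that relation, breaking ties between copies arbitrarily. Treat $B$ likewise, with direction $\eta$. Theorem 4.1 gives a monotone homomorphism $T\to H$. From now on we identify vertices of $T$ with their images in $\mathcal X$.

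*Step 2: separating the scales on each side.* Take a non-leaf vertex of $T$ on side $B$. Its $k$ children form a chain, in the order of their labels. Apply Lemma 4.3 to their $\xi$-coordinates. If the signs are changed, reverse $\xi$, the order and the labels on side $A$. This preserves the form of (11).

We obtain $z_0\prec\dots\prec z_{99}$ such that the numbers $\sigma_l=\langle z_l-z_0,\xi\rangle$ satisfy $\sigma_{l+1}\ge M\sigma_l$. For $l\in[33]$, let $P_l$ be the set of vertices on side $A$, of depth at most 4, that have the same label as $z_{3l-2}$. Put $r_l=12\sigma_{3l-1}$, so that $r_{l+1}\ge Mr_l$. Monotonicity places $P_1,\dots,P_l$ in $[z_0,z_{3l-1}]$. Hence by (11),
$$\operatorname{diam}(P_1\cup\dots\cup P_l)\le r_l.\tag{12}$$

We claim that for $l'<l$, $x'\in P_{l'}$ and $x\in P_l$,
$$r_{l-1}\le\|x-x'\|\le r_l,\qquad\angle(x-x',\xi)\le3\theta.\tag{13}$$
Let $x_*$ be a grandchild of $x$ with the same label as $z_1$. It has a neighbor in common with $x$, so $x_*\prec x$. The interval $[x_*,x]$ contains $z_2$ and $z_{3l-3}$, and therefore
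$$12\|x-x_*\|\ge\sigma_{3l-3}-\sigma_2\ge\tfrac M2\sigma_{3l-4}=12r_{l-1}/\theta.$$
Both $x_*$ and $x'$ lie in $[z_0,z_{3l-4}]$, so $\|x'-x_*\|\le r_{l-1}\le\theta\|x-x_*\|$. Since $\angle(x-x_*,\xi)\le\theta$, the claim follows.

On side $B$, the same construction gives sets $Q_l$ and scales $\rho_l$ satisfying (12) and (13), with $\eta$ in place of $\xi$.

*Step 3: normalization.* Choose $b_0\in Q_1$ of depth at most 2 and a child $a_0\in P_1$. Rescale $\mathcal X$ so that $\|b_0-a_0\|=1$. The vertex $b_0$ also has a child in $P_{33}$, and $a_0$ has a child in $Q_{33}$. Lemma 4.4 and (13) give $r_{32},\rho_{32}\le4\theta$. By (12),
$$\|y-x-e\|\le9\theta\qquad\text{for all }x\in P_1\cup\dots\cup P_{32},\ y\in Q_1\cup\dots\cup Q_{32}.\tag{14}$$

*Step 4: comparing the two sides.* If $r_{17}\le\rho_{17}$, retain $P_1,\dots,P_{16}$ and $Q_{17},\dots,Q_{32}$. Otherwise retain $Q_1,\dots,Q_{16}$ and $P_{17},\dots,P_{32}$. By (13), every distance between different retained classes on one side is at least $M$ times every such distance on the other side. Renumber the retained classes and their scales from 1 to 16 on each side.

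Let $\kappa\ge M$ be the smallest of the ratios $r_{l+4}/r_l$ and $\rho_{l+4}/\rho_l$, for $l\in[12]$. After exchanging the sides and negating $e$ if necessary, we have $\kappa=\rho_{l+4}/\rho_l$ for some $l$. By minimality, $r_{15}\ge\kappa^3r_3$.

Choose $a\in P_2$ and $a'\in P_{16}$, both of depth at most 2. Let $c^-\in Q_l$ and $c^+\in Q_{l+4}$ be children of $a$. For $j=1,2,3$, let $b_j\in Q_{l+j}$ be a child of $a'$, and let $a_j^-\in P_1$ and $a_j^+\in P_3$ be children of $b_j$.

Conditions 1 and 2 of Definition 3.1 hold with $\theta_0$, by (14) and (13). For condition 3, we have
$$u\le r_3\le\kappa^{-3}U,\qquad V\le\rho_{l+4}=\kappa\rho_l\le\kappa v_j\quad(j=1,3).$$
So $uV^2\le Uv_j^2/\kappa\le\theta_0Uv_j^2$. Finally, $U$ and $v_j$ differ by a factor of at least $M$. This is a $\theta_0$-configuration, contradicting Theorem 3.2. ∎

### 4.3 Applications

The *relative neighborhood graph* joins $x$ and $y$ unless some data point $z$ has $\max(\|x-z\|,\|y-z\|)<\|x-y\|$. It has bounded degree when all distances are distinct, so the difficulty lies in ties.

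For arbitrary sets in $\mathbb R^3$, Jaromczyk and Kowaluk [11] bounded its size by $O(n^{3/2+\varepsilon})$, and Agarwal and Matoušek [1] by $O(n^{4/3})$. The latter bound uses the $O(n^{4/3})$ estimate of Edelsbrunner and Sharir [8] for the number of red–blue pairs at the minimum red–blue distance. These are the best bounds we know of. Background is in [3, 12], and the role of such pairs in computing minimum spanning trees is described in [2].

**Corollary 4.6.** *The relative neighborhood graph of any $n$ points in $\mathbb R^3$ has at most $n^{1+O(1/\log\log n)}$ edges. The same bound holds for the number of bichromatic closest pairs in any red–blue coloring of the points.*

*Proof.* An edge of the relative neighborhood graph satisfies (1). If $xy$ is a bichromatic closest pair, every other point differs in color from $x$ or from $y$, and so is at distance at least $\|x-y\|$ from one of them. Hence $xy$ is such an edge. ∎

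The exponent 1 is optimal for both problems.

**Corollary 4.7.** *For $p\ge4$, all PWSPDs among any $n$ points in $\mathbb R^3$ can be computed from the edge weights in time $n^{2+o(1)}$, counting additions and comparisons of reals at unit cost.*

*Proof.* Karger, Koller and Phillips [13] compute all shortest paths in a nonnegatively weighted graph in time $O(m^*n+n^2\log n)$, where $m^*$ counts the edges lying on shortest paths. These edges are critical, so Theorem 4.5 applies. ∎

## 5 Conclusion and Future Work

The worst-case size of an exact PWSPD spanner has growth exponent 1 or 2, and nothing in between. The change occurs at $p=2$ in the plane and at $p=4$ in space. In four or more dimensions it never occurs, so some assumption on the data, such as the sampling model of [15], is necessary for every finite $p$.

Two questions remain. We have not proved that $S_{3,4}(n)=O(n)$, and the lower bounds of [17] show that a general theorem on ordered trees cannot give this. It would also be useful to construct $\mathcal E(\mathcal X)$ in subquadratic time, since single-source PWSPD queries would then take near-linear time after subquadratic preprocessing.

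## Appendix A: Proofs for Section 4

*Proof of Lemma 4.2.* Transitivity holds because the cone about $\xi$ is convex and $\operatorname{diam}[x,z]\le\operatorname{diam}[x,y]+\operatorname{diam}[y,z]$ for $x<y<z$.

For each $\alpha\in\{0,\frac13\}^3$, consider the cubes
$$2^{-j}\big([0,1)^3+m+(-1)^j\alpha\big),\qquad j\in\mathbb Z,\ m\in\mathbb Z^3.$$
Any two of them are nested or disjoint. So $\mathcal X$ has a linear order in which the points of each cube form an interval.

Given $x\ne y$, choose $j$ with $3\|x-y\|<2^{-j}\le6\|x-y\|$. In each coordinate, the division points of the two available grids are at least $2^{-j}/3$ apart, so at most one grid separates $x$ from $y$. Hence in one of the eight orders, the interval between $x$ and $y$ has diameter at most $6\sqrt3\,\|x-y\|\le12\cos\theta\,\|x-y\|$.

Pair each of the eight orders with each vector of a $\theta$-net on the sphere. This gives $q$ relations, and any two points are comparable in at least one of them.

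We finish by the Erdős–Szekeres argument [7]. In a set with no chain of $t$ points, assign to each point the $q$ lengths of the longest chains ending at it. This is an injection into $[t-1]^q$, so the set has fewer than $t^q$ points. ∎

*Proof of Lemma 4.3.* Color each triple $x<y<z$ according to whether $y-x\le z-y$. For large $k$, Ramsey's theorem gives a monochromatic set of any prescribed size. After a possible change of sign, its elements satisfy $s_{l+1}-s_0\ge2(s_l-s_0)$. Keep every $\lceil\log_2M\rceil$-th element, starting from $s_0$. ∎

*Proof of Lemma 4.4.* Scale so that the two edges have lengths $1$ and $t\le1$, and let $w=\|y-z\|$. By the law of cosines, $w^2\le(1-t)^2+t\varphi^2\le1$. Condition (1) for the longer edge gives
$$1-t\le1-t^4\le w^4\le w^2\le(1-t)^2+t\varphi^2,$$
so $1-t\le\varphi^2$. Thus $t\ge\frac34$ and $w^2\le\frac54\varphi^2$, which gives $w\le2\varphi t$. ∎
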